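# Sharp Limits on Improving the Write Quorum in Dynamo-Style Replicated Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dynamo-style source sends each update to all $n$ nodes and replaces it after $w$ acknowledgements, while a client keeps the freshest version among $r$ random nodes. Zhong, Yates and Soljanin optimized $w$ for the age of information under shifted exponential write delays. We determine how much more can be gained by arbitrary causal policies with at most one outstanding write per node, when reads and acknowledgements are instantaneous. As $n\to\infty$, the largest improvement over the best write quorum is a factor of exactly $3/2$ for shifted exponential delays. For general i.i.d. delays (continuous CDF $F$, finite mean, $F(x)=O(x)$), it is exactly $1/(1-e^{-2/3})\approx2.055$. Both factors are suprema over $r$ and the distribution, approached as $r\to\infty$. For $2\le r\le n/2$ we also determine the minimum age within a factor $1+O(r^{-1/3}+r/n)$, uniformly over these distributions. For $1\ll r\ll n$, periodic writes with independent phases are asymptotically optimal for shifted exponential delays, and their worst-case factor in general is $e/(e-1)$.

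## I. Introduction

Replicated stores such as Dynamo [1] complete a write once $w$ of $n$ nodes have acknowledged it, and answer a read from $r$ nodes. Small quorums reduce latency but allow a read to return an outdated version [2]. For content that changes continually, the cost can be measured by the age of information [3], the time since the returned version was generated.

Zhong, Yates and Soljanin [4] introduced this metric for quorum systems. Their source starts a new write at all nodes when the $w$-th acknowledgement arrives. They computed the average age and found the best $w$ for shifted exponential delays and large $n$.

That optimization is over a single parameter. Over the same links, a source could restart different nodes at different times, give some writes longer to finish than others, or react to the whole history of acknowledgements. The read quorum gives it a reason to do so. A read returns the *freshest* of $r$ versions, so the client gains when the nodes do not all grow stale together.

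In this work we compare the write quorum with all such policies, under the assumptions of Section II. Theorem 1 bounds the age of every policy from below, for every $n$ and $r$. Theorem 2 identifies the minimum age when $1\ll r\ll n$. Their corollaries give a simple replacement for the write quorum and an exact answer to the following question: in a large system, by what factor can any causal policy improve on the best write quorum?

## II. System Model and Metric

### A. Write Policies

A source writes to $n$ nodes, each of which initially holds a version stamped $0$. At any time the source may cancel the outstanding write at any node, and may start a write stamped with the current time. Each node has at most one write outstanding. A write that is not cancelled is delivered after a delay $X$ and acknowledged instantly.

Delays are i.i.d. over nodes and writes, with CDF $F$ and $\bar F=1-F$. **Throughout, $F$ is continuous, has finite mean, and has $F(x)/x$ bounded.** Without the last condition, rapid restarts make the age arbitrarily small. The model of [4] is the shifted exponential $(\lambda,c)$ distribution, $F(x)=1-e^{-\lambda(x-c)}$ for $x\ge c>0$.

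A *policy* chooses starts and cancellations from the past acknowledgements and independent randomness. It starts finitely many writes in finite time. Let $\Delta_i(t)$ be the age of the version at node $i$. A read instantly queries a uniformly random set $\mathcal R$ of $r$ nodes, independent of the writes, and sees the age $\Delta(t)=\min_{i\in\mathcal R}\Delta_i(t)$. The average age of a policy is
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathrm E[\Delta(t)]\,dt .$$

For given $F$ and $r$, we compare three quantities.

- $\Delta_n^*$ is the infimum of the average age over all policies.
- $Q_n=\min_w\Delta_{(w,r)}$, where $\Delta_{(w,r)}$ is the average age under write quorum $w$.
- $S=\inf_T S(T)$, where $S(T)$ is the average age of the *staggered* policy. This policy restarts each node every $T$ time units, with independent uniform phases. Its age does not depend on $n$.

The write quorum with $r=1$ was analyzed in [5], and leader-based replication in [6]. Both optimize within prescribed families of policies. For parallel servers with exogenous arrivals, [7] proves that a preemptive policy is optimal for exponential service, and gives an additive guarantee for New-Better-than-Used service. For one server, a fixed preemption threshold minimizes the peak age [8], and optimality equations for the average age are derived in [9]. Lemma 2 below is a verification argument in the style of such average-cost control, with a potential that depends only on the age of the read set. Restarts that minimize the completion time of a single job are studied in [10], [11].

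### B. Order Statistics and the Large-System Age

Let $Z$ be the minimum of $r$ independent delays, and define
$$P(T)=\Pr\{Z\le T\},\qquad m(T)=\mathrm E[\min(Z,T)],$$
$$D(T)=\frac{m(T)}{P(T)}+\frac T2,\qquad D=\inf_{T:\,F(T)>0}D(T). \tag{1}$$
Here $D(T)$ is the average age when all nodes restart together with period $T$; compare [6, Lemma 2]. Its first term is the restart time of [10]. A write quorum restarts at the order statistic $X_{w:n}$, which acts as such a timer for large $n$.

**Lemma 1.** *For fixed $F$ and $r$, $\lim_{n\to\infty}Q_n=D$, and $0<D<\infty$.*

The proof is in the appendix. For shifted exponential delays and $T>c$,
$$D(T)=\frac1{\lambda r}+\frac{c}{1-e^{-\lambda r(T-c)}}+\frac T2 .$$
This is minimized at $\lambda r(T-c)=\theta$, where $\theta>0$ solves $\cosh\theta=1+\lambda cr$. Hence
$$D=c+\frac1{\lambda r}\Big(1+\frac{\theta+\sinh\theta}{2}\Big). \tag{2}$$
This is the optimized age of [4, Corollaries 1 and 2], whose optimizer $\omega^*$ equals $e^{-\theta}$.

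## III. Age Analysis

Both of our lower bounds examine one write at a time. Fix a horizon $\tau$ and consider the $j$-th write to node $i$, with delay $X$. Condition on the policy's randomness and on all other delays, and run the system with this write never delivered. In that run the write starts at some time $s$ and remains outstanding for some time $T$, until it is cancelled or the horizon is reached. We call $T$ its *planned timeout*, and set $T=0$ if the write does not start before $\tau$.

This auxiliary run is independent of $X$. By causality, the actual run agrees with it before time $s+X$. Thus, almost surely, the write is delivered by time $\tau$ exactly when $X\le T$, and it occupies its node for time $\min(X,T)$ within $[0,\tau]$.

Let $G(x)=-r\log\bar F(x)$ be the cumulative hazard of $Z$.

**Lemma 2.** *Let $v$ be a nondecreasing, Lipschitz, continuously differentiable function with $v(0)=0$, and let $g\ge0$ be continuous. Suppose that*
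$$y+v'(y)-g(y)\ge\rho\qquad\text{for all }y\ge0. \tag{3}$$
*Suppose also that*
$$\int_0^T\big(v(y(x))-v(x)\big)^+dG(x)\le\int_0^T g(y(x))\,dx \tag{4}$$
*whenever $F(T)<1$ and $y:[0,T]\to[0,\infty)$ has $y(x)-x$ nonincreasing. Then $\Delta_n^*\ge\rho$ for every $n\ge r$.*

*Proof.* Fix a policy with finite average age, and condition on $\mathcal R$. The process $v(\Delta(t))$ grows at rate $v'(\Delta(t))$ and drops at deliveries to $\mathcal R$.

Consider a write to a node of $\mathcal R$, and let $y(x)$ be the age of $\mathcal R$ at time $s+x$ in its auxiliary run. Then $y(x)-x$ is nonincreasing. A delivery with delay $x$ lowers $v(\Delta)$ by $\phi(x)=(v(y(x))-v(x))^+$. Since $dF=\bar F\,dG/r$, the conditional expected drop is
$$\int_0^T\phi\,dF=\frac1r\,\mathrm E_X\int_0^{\min(X,T)}\phi\,dG\le\frac1r\,\mathrm E_X\int_0^{\min(X,T)}g(y(x))\,dx .$$
The last integral is that of $g(\Delta(t))$ over the time the write is actually outstanding.

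At most $r$ writes to $\mathcal R$ are outstanding at once. The total expected drop is therefore at most $\mathrm E\int_0^\tau g(\Delta(t))\,dt$, and (3) gives
$$\mathrm E[v(\Delta(\tau))]\ge\rho\tau-\mathrm E\int_0^\tau\Delta(t)\,dt .$$
Since $\Delta(\tau)^2/2\le\int_0^\tau\Delta(t)\,dt$ and $v$ is Lipschitz, the left side is $O(\sqrt\tau)$. Average over $\mathcal R$, divide by $\tau$, and let $\tau\to\infty$. ∎

**Theorem 1.** *For all $n\ge r\ge1$:*

1. *for every $F$, $\ \Delta_n^*\ge(1-e^{-2/3})\,D$;*
2. *for shifted exponential $F$, $\ \Delta_n^*\ge\frac23D$.*

*Proof.* 1) Scale time so that $D=1$, and let $b=2/3$. By (1), $1\le x/P(x)+x/2$ whenever $P(x)>0$. As $P=1-e^{-G}$, it follows that for $0\le x<b$,
$$G(x)\le G_0(x):=\log\frac{1-x/2}{1-3x/2},\qquad G_0'(x)=\frac1{(1-x/2)(1-3x/2)}. \tag{5}$$

Take $v'(y)=(1-e^{y-b})^+$ and $g=v$. Then $v(y)=y-e^{y-b}+e^{-b}$ for $y\le b$, and $v$ is constant afterwards. Thus (3) holds with $\rho=1-e^{-b}$, with equality for $y\le b$.

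To check (4), write its integrand as $\phi(x)=v(x+d(x))-v(x)$, where $d(x)=(y(x)-x)^+$. Since $d$ is nonincreasing and $v$ is concave and nondecreasing, $\phi$ is nonincreasing. Also $\phi(x)\le v(b)-v(x)$. For $z>0$, the set $\{\phi>z\}$ is therefore an initial interval ending before $b$. Integrating (5) over these level sets gives
$$\int_0^T\phi\,dG\le\int_0^{\min(T,b)}\phi(x)G_0'(x)\,dx .$$
Since $v\le v(b)$, we have $\phi(x)\le v(y(x))\,(1-v(x)/v(b))$. Hence (4) follows once we show that
$$1-\frac{v(x)}{v(b)}\le\Big(1-\frac{3x}2\Big)\Big(1-\frac x2\Big),\qquad 0\le x\le b. \tag{6}$$

Let $\psi(u)=\int_0^1(1-e^{-uz})\,dz$. Then $v(b)-v(x)=(b-x)\psi(b-x)$, so the left side of (6) equals $(1-3x/2)\,\psi(b-x)/\psi(b)$. The function $\psi$ is concave, with
$$\psi(b)=\frac{b-1+e^{-b}}b=0.270\ldots,\qquad \psi'(b)=\frac{1-e^{-b}-\psi(b)}b=0.324\ldots$$
Thus $\psi(b-x)\le\psi(b)-x\psi'(b)\le\psi(b)(1-x/2)$. This proves (6), and Lemma 2 applies.

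2) Scale time so that $\lambda r=1$. Then $G(x)=(x-c)^+$ and $c=\cosh\theta-1$. Now let $b=c+(1+\theta)/2$, and take
$$v'(y)=1+(b-y)^+,\qquad g(y)=(y-b)^++\tfrac58 .$$
Then (3) holds with equality for $\rho=1+c+\theta/2-1/8$.

Condition (4) is trivial for $T\le c$, so let $T>c$. Put $u=b-\frac12-x$. Since $v(y)\le v(b)+(y-b)^+$,
$$(v(y)-v(x))^+-g(y)\le(v(b)-v(x))^+-\tfrac58 .$$
The right side equals $(3u+u^2)/2$ for $u\ge0$ and is negative for $u<0$. As $x\ge c$ means $u\le\theta/2$,
$$\int_c^T\Big[\big(v(y(x))-v(x)\big)^+-g(y(x))\Big]dx\le\frac{3\theta^2}{16}+\frac{\theta^3}{48}\le\frac58\Big(\frac{\theta^2}2+\frac{\theta^4}{24}\Big)\le\frac{5c}8 .$$
The middle inequality is $4\theta\le24+5\theta^2$. Since $\int_0^c g(y(x))\,dx\ge5c/8$, condition (4) holds.

Finally, (2) and $\sinh\theta=1+c-e^{-\theta}$ give $\frac23D=1+c+(\theta-e^{-\theta})/3$. Using $\theta+e^{-\theta}\ge1$,
$$\rho-\tfrac23D=\frac\theta6+\frac{e^{-\theta}}3-\frac18\ge\frac16-\frac18>0 .\qquad∎$$

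Theorem 1 includes the case $n=r$, where the source knows the read set. When $r\ll n$, we can go further and identify the minimum age. Define
$$M(T)=\mathrm E[\min(X,T)],\qquad k_T(a)=\frac{\mathrm E[(a-X)^+\mathbf 1\{X\le T\}]}{M(T)} .$$
A delivered write keeps the age of its node at most $a$ for time $(a-X)^+$. Thus $k_T(a)$ is the fresh time that timeout $T$ produces per unit of occupied time. For a probability measure $\mu$ on timeouts $T\in(0,\infty)$, let
$$k_\mu=\int k_T\,\mu(dT),\qquad A(\mu)=\int_0^\infty e^{-rk_\mu(a)}\,da,\qquad A=\inf_\mu A(\mu). \tag{7}$$
This is a convex program that does not involve $n$. Its integrand has the form of the age distribution in an infinite-server queue with Poisson input [12].

By our assumptions, $F(T)/M(T)$ is bounded. Hence each $k_\mu$ is finite, convex and nondecreasing, with $k_\mu(0)=0$, and $0<A<\infty$.

**Lemma 3.** *For every $\mu$ and every $0<\gamma\le1$,*
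$$\int_0^\infty e^{-\gamma rk_\mu}\,da\le\frac{A(\mu)}\gamma,\qquad \int_0^\infty\Big[\Big(1-\frac{k_\mu}\gamma\Big)^+\Big]^r da\ge\frac{\gamma r}{r+1}A(\mu).$$

*Proof.* Write $k=k_\mu$, and assume $k\not\equiv0$, as otherwise all the integrals are infinite. Convexity gives $k(\gamma a)\le\gamma k(a)$. A change of variable proves the first inequality and reduces the second to $\gamma=1$.

Let $\kappa(z)$ be the length of $\{a:k(a)<z\}$, so that $\kappa(z)/z$ is nonincreasing. Let $V$ be exponential with rate $r$, and put $h(z)=(1-e^{-z})/z\le1$. Then $A(\mu)=\mathrm E[\kappa(V)]$, while
$$\int_0^\infty[(1-k)^+]^r\,da=\mathrm E[\kappa(1-e^{-V})]\ge\mathrm E[\kappa(V)h(V)].$$
Both $\kappa(z)/z$ and $h(z)$ are nonincreasing. Chebyshev's association inequality under the size-biased law of $V$ gives
$$\mathrm E[\kappa(V)h(V)]\ge\mathrm E[\kappa(V)]\,\frac{\mathrm E[Vh(V)]}{\mathrm E[V]}=\frac r{r+1}A(\mu).\qquad∎$$

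**Theorem 2.** *Let $n\ge r\ge2$ and $\eta=r^{-1/3}$. For every $F$,*
$$\frac{n-r+1}n\cdot\frac r{r+1}\,A\;\le\;\Delta_n^*\;\le\;\frac{1+4\eta}{(1-\eta)^3}\,A .$$
*The upper bound holds even if policies may not use acknowledgements.*

*Proof. Lower bound.* Fix a policy and a horizon $\tau$. With $T_{ij}$ denoting the planned timeouts, define the measure
$$\mu(\cdot)=\frac1{n\tau}\sum_{i,j}\mathrm E\big[M(T_{ij})\,\mathbf 1\{T_{ij}\in\cdot\,\}\big].$$
Its mass is the expected fraction of time that the nodes are occupied, so it is at most one. Add mass anywhere to make it a probability measure.

Fix $a>0$, and let $N(t)$ count the nodes that by time $t$ have received a write started in $[t-a,t]$. A delivered write makes its node count for time at most $(a-X)^+$. Therefore
$$\mathrm E\int_0^\tau N(t)\,dt\le n\tau\,k_\mu(a). \tag{8}$$
Put $\gamma=(n-r+1)/n$. For $t>a$,
$$\Pr\{\Delta(t)>a\mid N(t)\}=\prod_{j=0}^{r-1}\Big(1-\frac{N(t)}{n-j}\Big)^+\ge\Big[\Big(1-\frac{N(t)}{\gamma n}\Big)^+\Big]^r .$$
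The right side is convex and nonincreasing in $N(t)$. By (8) and Jensen's inequality,
$$\frac1\tau\int_0^\tau\Pr\{\Delta(t)>a\}\,dt\ge\Big[\Big(1-\frac{k_\mu(a)}\gamma\Big)^+\Big]^r-\frac a\tau .$$

Integrate over $0\le a\le B=\tau^{1/3}$. The last term contributes $B^2/(2\tau)\to0$. If $k_\mu(B)\ge\gamma$, the first term vanishes beyond $B$, and by Lemma 3 it contributes at least $\gamma rA/(r+1)$. Otherwise $k_\mu(a)\le\gamma a/B$ on $[0,B]$, and it contributes at least $B/(r+1)$. Letting $\tau\to\infty$ proves the bound.

*Upper bound.* Let $a_0$ be the supremum of those $a$ for which
$$\sum_j t_j\le a\quad\Longrightarrow\quad\prod_j\bar F(t_j)\ge1-\eta \tag{9}$$
for all finite sequences $t_j\ge0$. Then $0<a_0<\infty$ and $F(a_0)\le\eta$. Fix $a_1>a_0$. Some sequence of consecutive writes, with total allotted time at most $a_1$, yields a delivery with probability greater than $\eta$. Call this sequence a *probe*.

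Given $\mu$, run the following schedule independently at each node. Reserve slots of length $a_1$, repeating with period $L=2a_1/\eta$ and a uniform phase, and run a probe in each slot. Independently, draw $T\sim\mu$ and a uniformly shifted grid of spacing $T'=\min(T,a_0)$. Outside the slots, start a write at every grid point.

We bound $\Pr\{\Delta(t)>a\}$. It vanishes for $t\le a$, so let $t>a$.

First let $a<a_0$. With probability at least $1-(a+a_1)/L\ge1-\eta$, the window $[t-a,t]$ meets no slot. Condition on this event and on the grid. The writes started in the window are delivered by time $t$ independently, with probabilities $p_j$ such that $\prod_j(1-p_j)\ge1-\eta$, by (9). At least one is delivered with probability
$$\sum_jp_j\prod_{l<j}(1-p_l)\ge(1-\eta)\sum_jp_j .$$
Averaging over the shift of the grid gives
$$\mathrm E\sum_jp_j=\frac1{T'}\int_0^aF(\min(x,T'))\,dx=\frac{\mathrm E[(a-X)^+\mathbf 1\{X\le T'\}]}{T'}. \tag{10}$$
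As $a<a_0$, the last numerator is unchanged if $T'$ is replaced by $T$. Also $M(T)\ge(1-\eta)T'$. So (10) is at least $(1-\eta)k_T(a)$, and each node has age at most $a$ with probability at least $(1-\eta)^3k_\mu(a)$. By independence of the nodes,
$$\Pr\{\Delta(t)>a\}\le e^{-K(\min(a,a_0))},\qquad K=(1-\eta)^3rk_\mu, \tag{11}$$
where the case $a\ge a_0$ follows by monotonicity.

Next let $a>a_1$, and put $z=(a-a_1)/L$. The number of whole slots in the window is $\lfloor z\rfloor$ or $\lceil z\rceil$, with mean $z$. At a given node, all these probes fail with probability at most
$$(1-\eta)^{\lfloor z\rfloor}\big(1-\eta(z-\lfloor z\rfloor)\big)\le e^{-\eta z}.$$
Since $r\eta^3=1$,
$$\Pr\{\Delta(t)>a\}\le e^{-(a-a_1)/(2\eta a_1)} . \tag{12}$$

Let $I=\int_0^{a_0}e^{-K}\,da$. Using the geometric mean of (11) and (12) for $a>a_1$, we get
$$\mathrm E[\Delta(t)]\le I+(a_1-a_0)+4\eta a_1e^{-K(a_0)/2}.$$
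Convexity gives $K(a)\le aK(a_0)/a_0$ on $[0,a_0]$, so $I\ge a_0e^{-K(a_0)/2}$ by Jensen's inequality. Letting $a_1\downarrow a_0$ yields $\Delta_n^*\le(1+4\eta)I$. By Lemma 3, $I\le A(\mu)/(1-\eta)^3$, and $\mu$ was arbitrary. ∎

**Corollary 1.** *Let $n\ge r\ge2$, $\delta=r^{-1/2}$, and*
$$C=\frac{1+\delta}{(1-\delta)^2}\cdot\frac{r+1}r\cdot\frac n{n-r+1},$$
*so that $C\to1$ when $r\to\infty$ and $r/n\to0$. The best staggered policy satisfies:*

1. *for every $F$, $\ S\le\frac e{e-1}\,C\,\Delta_n^*$;*
2. *for shifted exponential $F$, $\ S\le C\,\Delta_n^*$.*

**Corollary 2.** *The constants of Theorem 1 and Corollary 1 are sharp:*
$$\sup_{r,\ F\text{ shifted exponential}}\ \limsup_{n\to\infty}\frac{Q_n}{\Delta_n^*}=\frac32,\qquad \sup_{r,\,F}\ \limsup_{n\to\infty}\frac{Q_n}{\Delta_n^*}=\frac1{1-e^{-2/3}},$$
$$\lim_{r\to\infty}\ \sup_F\ \limsup_{n\to\infty}\frac S{\Delta_n^*}=\frac e{e-1}.$$

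The appendix proves the two corollaries.

## IV. Evaluation

The table collects the worst-case ratios to the minimum age, with $n\to\infty$ followed by $r\to\infty$.

| Policy, optimally tuned | Shifted exponential $F$ | General $F$ |
|---|---|---|
| Write quorum [4] | $3/2$ | $1/(1-e^{-2/3})\approx2.055$ |
| Staggered, one timeout | $1$ | $e/(e-1)\approx1.582$ |
| Mixed timeouts (Theorem 2) | $1$ | $1$ |

The extremal example in the appendix explains the constant $2.055$. Informally, a write in that example is occasionally very fast and otherwise takes at least time $b$. Rapid restarts catch only the fast writes and give an exponential age with mean $1$. Synchronized restarts just after time $b$ give a sawtooth with mean $3b/2$. A write quorum must choose between these, and at $b=2/3$ both give age $1$. A policy that restarts most nodes rapidly and staggers long writes on the others obtains the minimum of the exponential age and $b$, whose mean is $1-e^{-2/3}$.

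A substantial gain is already present at $r=20$ and $c=1$, parameters used in [4]. We evaluated (2), and integrated (14) below numerically.

| $\lambda$ | Best write quorum, $n\to\infty$ | Staggered, any $n\ge20$ | Reduction |
|---|---|---|---|
| $0.5$ | $1.80$ | $1.54$ at $T=1.5$ | 15% |
| $2$ | $1.59$ | $1.25$ at $T=1.3$ | 21% |

These values are illustrations and are not used in any proof.

## V. Conclusion

We have determined how far the age-optimal write quorum can be improved in a large system with i.i.d. delays and one outstanding write per node. The factor is $3/2$ for the shifted exponential delays of [4] and $1/(1-e^{-2/3})$ for the general delays of Section II. Both factors are approached by policies that ignore acknowledgements, and no use of feedback exceeds them.

The exact worst-case factor for a fixed small $r$ is not determined here. We also measured only age. Our policies generate more distinct versions than a write quorum and need not commit any one version to several nodes, so a durability requirement could reduce the gain.

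## Appendix

### Proof of Lemma 1

We have $D(T)\ge T(1-P(T))/P(T)+T/2$ and $P(T)\le rF(T)=O(T)$, so $D>0$. Clearly $D<\infty$.

In one round of the write quorum, let $Y=X_{w:n}$, let $Z$ be the least delay in $\mathcal R$, and let $p=\Pr\{Z\le Y\}$. A round that starts at age $y$ has area $y\min(Z,Y)+Y^2/2$ and ends at age $Y+y\mathbf 1\{Z>Y\}$. The stationary mean starting age is thus $\mathrm E[Y]/p$, and the renewal-reward theorem gives
$$\Delta_{(w,r)}=\frac{\mathrm E[\min(Z,Y)]}p+\frac{\mathrm E[Y^2]}{2\,\mathrm E[Y]}. \tag{13}$$
This is [4, Theorem 1] in another form.

For the upper limit, take $\alpha\in(0,1)$ with a unique $\alpha$-quantile $T_\alpha$, and let $w=\lceil\alpha n\rceil$. Then $Y\to T_\alpha$ in probability. The convergence is also in $L^2$, because $\Pr\{Y>t\}\le2^n(\mathrm E[X]/t)^{(1-\alpha)n}$ for $t\ge\mathrm E[X]$. Hence (13) tends to $D(T_\alpha)$. All but countably many $\alpha$ qualify. Given $T$ with $F(T)>0$, letting $\alpha\uparrow F(T)$ gives $T_\alpha\to T'\le T$ with $F(T')=F(T)$. Then $D(T_\alpha)\to D(T')\le D(T)$, so $\limsup Q_n\le D$.

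For the lower limit, let $t_0=\min(2D,\sup\{x:F(x)<1\})$. By (1), for every $T\in(0,\infty]$,
$$m(T)\ge\big(D-\tfrac12\min(T,t_0)\big)P(T).$$
Let $Y'$ be the $w$-th smallest delay outside $\mathcal R$, with missing order statistics read as $\infty$. It is independent of $Z$. Almost surely,
$$\{Z\le Y\}=\{Z\le Y'\},\qquad\min(Z,Y)=\min(Z,Y'),\qquad Y'\le X_{w+r:n}.$$
The event $\{Z\le Y\}$ depends only on ranks, so it is independent of $X_{w+r:n}$. Setting $T=Y'$ and taking expectations gives
$$\mathrm E[\min(Z,Y)]\ge p\,\big(D-\tfrac12\mathrm E[\min(X_{w+r:n},t_0)]\big).$$
The last term of (13) is at least $\frac12\mathrm E[\min(X_{w:n},t_0)]$. With $B_t$ binomial $(n,F(t))$, we obtain
$$\Delta_{(w,r)}\ge D-\frac12\int_0^{t_0}\Pr\{w\le B_t<w+r\}\,dt .$$
The integrand is zero if $F(t)=0$. If $0<F(t)<1$, it is at most $\min(1,r\max_j\Pr\{B_t=j\})$, which is independent of $w$ and tends to zero. Dominated convergence gives $\liminf Q_n\ge D$. ∎

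### Proof of Corollary 1

Write $A(T)$ for $A(\mu)$ when $\mu$ is the point mass at $T$, and let $A_1=\inf_TA(T)$. Under the staggered policy, the probability $s_T(a)=\Pr\{\Delta_i(t)>a\}$ is the same for all $t>a$, and
$$S(T)=\int_0^\infty s_T(a)^r\,da,\qquad s_T(a)=\frac1T\int_{a-T}^a\bar F(T)^{\lfloor x/T\rfloor}\,\bar F(x\bmod T)\,dx, \tag{14}$$
where the last integrand is read as $1$ for $x<0$. We first show that
$$\frac r{r+1}A_1\le S\le\frac{1+\delta}{(1-\delta)^2}A_1 . \tag{15}$$

Define $\sigma(jT+x)=jF(T)+F(x)$ for integers $j\ge0$ and $0\le x<T$, and let $\sigma=0$ on negative arguments. The first write after time $t-a$ starts at $t-a+U$, with $U$ uniform on $[0,T]$. Given $U$, the writes in the window are delivered by time $t$ independently, with probabilities that sum to $\sigma(a-U)$. As in (10),
$$\bar\sigma:=\mathrm E[\sigma(a-U)]=\frac{M(T)}T\,k_T(a).$$
The union bound gives $s_T\ge(1-k_T)^+$, and Lemma 3 proves the left side of (15).

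Suppose $F(T)\le\delta$. With $\sigma_0=\sigma(a-T)$, we have $0\le\sigma(a-U)-\sigma_0\le\delta$. Since $e^{-z}\le1-(1-\delta)z$ on $[0,\delta]$,
$$s_T(a)\le\mathrm E\big[e^{-\sigma(a-U)}\big]\le e^{-\sigma_0}\big(1-(1-\delta)(\bar\sigma-\sigma_0)\big)\le e^{-(1-\delta)\bar\sigma}\le e^{-(1-\delta)^2k_T(a)} .$$
By Lemma 3, $S(T)\le A(T)/(1-\delta)^2$.

Suppose instead that $F(T)>\delta$. Choose $T'<T$ with $F(T')=\delta$, and let $J=\int_0^{T'}e^{-rk_{T'}}\,da$. On $[0,T']$ we have $k_T\le k_{T'}$, so $A(T)\ge J$. Beyond $T'$, the function $k_{T'}$ has slope $\delta/M(T')\ge\delta/T'$. Since $1/(r\delta)=\delta$,
$$A(T')\le J+\frac{T'e^{-rk_{T'}(T')}}{r\delta}\le(1+\delta)J\le(1+\delta)A(T).$$
Applying the previous case to $T'$ completes the proof of (15). By Theorem 2, it remains to compare $A_1$ with $A$.

1) Scale time so that $A_1=1$, and let $K=rk_T$ for any $T$. Suppose $K(1)>1$. The convex function $K$ lies above the positive part of its tangent at $1$, so
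$$A(T)\le1-\frac{K(1)}{K'(1)}+\frac1{K'(1)}<1,$$
a contradiction. Thus $K(1)\le1$, and convexity gives $rk_T(a)\le a$ on $[0,1]$. The same bound holds for every mixture. Hence $A\ge\int_0^1e^{-a}\,da=(1-1/e)A_1$.

2) Timeouts $T\le c$ all give $k_T=0$, so we may assume that $\mu$ is supported on $[c,\infty)$. There $M(T)=c+F(T)/\lambda$. With $f_T=1/M(T)$,
$$k_T'(a)=f_T\,F(\min(a,T))=\min\{f_TF(a),\ \lambda(1-cf_T)\},$$
which is concave in $f_T$. The values $f_T$ fill an interval, so some $T_0\ge c$ has $f_{T_0}=\int f_T\,\mu(dT)$. By Jensen's inequality, $k_\mu\le k_{T_0}$. Thus $A=A_1$. ∎

### Proof of Corollary 2

The upper bounds follow from Lemma 1, Theorem 1 and Corollary 1. We give matching examples.

For the first equality, fix $\lambda$ and $c$. By (1), $D\ge3c/2$ for every $r$. The function $k_{c+1}$ does not depend on $r$, is positive for $a>c$, and eventually grows linearly. So $A(c+1)\to c$ as $r\to\infty$, and Theorem 2 gives $\sup_n\Delta_n^*\le c+o(1)$. Lemma 1 now gives the ratio $3/2$.

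For the other two, let $b\in\{2/3,1\}$ and $0<\epsilon<1/2$. Let $F$ have hazard rate
$$\frac1r\ \text{ on }[0,\epsilon],\qquad 0\ \text{ on }(\epsilon,b],\qquad 1\ \text{ on }(b,\infty).$$
Let $\mu$ put mass $1-\epsilon$ at $T=\epsilon$ and mass $\epsilon$ at $T=b+1$. Since $F(\epsilon)/M(\epsilon)=1/r$, we have $rk_\epsilon(a)\ge(a-\epsilon)^+$. Also
$$k_{b+1}(a)\ge\frac{e^{-\epsilon}}{b+1}\int_0^1(a-b-x)^+e^{-x}\,dx .$$
This bound does not depend on $r$, is positive for $a>b$, and eventually grows linearly. Hence the part of $A(\mu)$ with $a>b$ tends to zero as $r\to\infty$. By Theorem 2,
$$\limsup_{r\to\infty}\ \sup_n\Delta_n^*\le\int_0^be^{-(1-\epsilon)(a-\epsilon)^+}da\le\epsilon+\frac{1-e^{-b}}{1-\epsilon}. \tag{16}$$

Take $b=2/3$. The hazard rate of $Z$ is at most $1$ on $[0,b]$, so $P(T)\le m(T)$ and $D(T)\ge1$ for $T\le b$. For $T>b$,
$$D(T)\ge m(b)+\frac b2\ge be^{-\epsilon}+\frac b2\ge e^{-\epsilon}.$$
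Thus $\lim_nQ_n=D\ge e^{-\epsilon}$. Comparing with (16) and letting $\epsilon\to0$ gives the second equality.

Take $b=1$. For $T\le1$ we have $F(T)\le M(T)/r$, so $rk_T(a)\le a$ and $A(T)\ge1$. For $T>1$ and $a\le1$,
$$rk_T(a)\le\frac{rF(1)}{M(1)}\le\frac\epsilon{1-\epsilon}.$$
Hence $A_1\ge e^{-\epsilon/(1-\epsilon)}$, and (15) gives $S\ge\frac r{r+1}e^{-\epsilon/(1-\epsilon)}$. Comparing with (16) and letting $\epsilon\to0$ gives the third equality. ∎
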